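# Truthful Correlated Data Collection without Knowing the Social Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the data collection game of Liao, Chen and Huang, reporters hold correlated Gaussian data and may add Gaussian noise to protect themselves and their friends. Privacy is measured by the variance of the released sum given an individual's data. The collector secures truthful reports by adding as much noise as the most demanding reporter wants. This amount depends on the social network and can be arbitrarily large.

We ask whether she needs to know the social network at all. Using only the correlation graph, we construct a mechanism with one public output and no payments. Truthful reporting is a Nash equilibrium of it for every social network, provided that each reporter has a minimum level of concern for his own privacy.

We also find the cost of this property among shift-equivariant mechanisms. For $n$ reporters, edge weights of order one and degrees of order $d$, the optimal error variance is $\Theta(1+(\log n)/d)$. If the kurtosis of the error is capped at $K\ge50$, it is $\Theta(1+(\log n+\sqrt{n/\log K})/d)$. For arbitrary degrees, a convex program gives the uncapped optimum within a factor $O(\log n)$. Finally, no mechanism has the property for all correlation graphs at once, and none achieves it in dominant strategies.

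## 1 INTRODUCTION

When data are correlated, one person's report reveals something about others. A reporter who cares about those people has an extra reason to perturb what he sends. Liao, Chen and Huang [1] modeled this with two networks: a graph that describes the correlation, and a social network that describes who cares about whom. Their collector releases the sum of the reports plus independent noise. At the optimum, she adds just enough noise to satisfy the most demanding reporter. Their simulations indicate that knowledge of the social network matters more to her than knowledge of the correlation.

This puts the collector in a difficult position. Correlation can be estimated from past data, but the strength of a person's concern for a friend is hard to observe. Moreover, one very concerned reporter can force an arbitrarily large error on everyone.

Correlation also gives the collector an opportunity, because a perturbed report disagrees with the reports of its neighbors. It is not clear how to use this. Answering a suspicious report with extra noise supplies the privacy that the reporter wanted. Discarding the report hides his data, which he may also want. We therefore study two questions. *(1) Can one mechanism induce truthful reporting for every social network? (2) What is the least error of such a mechanism?*

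We keep the data model, strategies and privacy measure of [1], and fix the reporter set. We allow any mechanism that has finite variance and responds like a sum to a common shift of the reports. Our contributions are as follows.

- **A socially oblivious mechanism.** We construct a mechanism under which a unilateral perturbation lowers *everyone's* privacy. Truthful reporting is then a Nash equilibrium for every social network, as long as each reporter's marginal value for his own privacy is at least $\gamma$ times his marginal value for accuracy. The value $\gamma=2$ works on every connected graph. On nearly regular graphs of degree $o(n)$ with comparable edge weights, $\gamma$ can tend to zero.
- **The optimal error.** For comparable edge weights, we determine the least error up to a constant factor on nearly regular graphs, including its trade-off with kurtosis. For arbitrary degrees, we determine it up to a logarithmic factor. On some instances the error falls from order $n^2$ in [1] to order $\log n$, or to order $\sqrt n$ with bounded kurtosis.
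- **Limits.** The condition on a reporter's concern for himself cannot be dropped. Nash equilibrium cannot be strengthened to dominance. The collector cannot be ignorant of both networks.

Section 2 reviews related work and Section 3 gives the model. Section 4 analyzes the reporters' stage and Section 5 the collector's stage. Section 6 compares the roles of the two networks, and Section 7 concludes. The longer proofs are in Section 8.

## 2 RELATED WORK

The closest work is [1] and its journal version [2], which build on the Gaussian correlation model of Yang et al. [3]. Yu et al. [4] studied a related problem with personalized privacy preferences, and Gast et al. [5] studied a game in which agents choose noise variances for a regression. The mechanism of [1] is optimal among sums with independent noise. We optimize over a much larger class and do not use the social network.

Checking a report against correlated reports is the idea behind the mechanisms of Crémer and McLean [6] and peer prediction [7]. Ghosh et al. [8] and Cummings et al. [9] applied it to agents who value privacy. These mechanisms use payments. Dorner et al. [10] and Chen et al. [11] avoid payments in mean estimation by sending each agent a separate output, which is noisier if his report looks suspicious. Our collector has a single public output, and the reporters may want it to be noisy. Her noise therefore *decreases* with suspicion. She must also control how each deviation affects the privacy of every individual in the graph.

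Several tools are borrowed. Clipping residuals goes back to Huber [12]. Our logarithmic lower bound uses the second-moment method for sparse mixtures, as in Collier et al. [13]. Our kurtosis bound uses the Donsker–Varadhan inequality. Its factor $\sqrt n$ reflects the known difficulty of monitoring many players through one signal [14].

## 3 SYSTEM MODEL

### 3.1 Problem Setting

There are $n\ge3$ reporters. Their correlation graph is connected, with edge weights $w_{jk}$, weighted degrees $w_j=\sum_kw_{jk}$ and Laplacian $L$. Let $w_{\min}$ and $w_{\max}$ be the smallest and largest weighted degree. We write $L^+$ for the pseudoinverse, $\mathbf 1$ for the all-ones vector and $\delta_j$ for a unit vector.

Multiplying all weights by a constant only changes the unit of the data. We scale them so that **every edge weight lies in $[1,b]$**. Throughout, $c$, $C$, $C_1$, $C_2$ and implied constants are positive and depend only on $b$.

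Given any one coordinate, the data $x$ have density proportional to $\exp(-x^\top Lx/2)$. Call a vector $a$ a *contrast* if $a\cdot\mathbf 1=0$. For contrasts, the variables $a\cdot x$ are centered and jointly Gaussian, and

$$\operatorname{Var}(a\cdot x)=a^\top L^+a,\qquad \operatorname{Cov}(a\cdot x,(Lx)_k)=a_k. \tag{1}$$

Reporter $j$ chooses $\sigma_j^2\in[0,\infty)$ and sends $y_j=x_j+v_j$, where $v_j\sim N(0,\sigma_j^2)$ is independent of everything else.

**Definition 1.** A *mechanism* releases $z=\mathbf 1\cdot y+e$. Here $e$ is a function of the differences $y_j-y_k$ and of the collector's private randomness, and $\mathbb Ee^2<\infty$ under every strategy profile.

Dependence on differences is shift equivariance. It is natural because the model gives no information about the common level of the data. In [1], $e$ is independent Gaussian noise.

### 3.2 Privacy Loss and Accuracy

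As in [1], the privacy loss of individual $i$ is $h(V_i)$, where

$$V_i=\operatorname{Var}(z\mid x_i)=\operatorname{Var}(z-nx_i).$$

The function $h$ is positive, convex and differentiable, with $h'<0$. The quantity $V_i/n^2$ is the error variance of $z/n$ as an estimate of $x_i$. All our privacy statements concern this measure. They are not claims about differential privacy or mutual information.

We work from this definition rather than from the closed form in [1, Proposition 1], which omits covariances. (For the exact sum on a unit-weight path with three vertices, an endpoint has $V_i=5$, while that formula gives 3.) Theorems 1 and 2 of [1] need only that independent noise adds to $V_i$, so they survive this correction.

Accuracy is measured by $\tau=\operatorname{Var}(z-\mathbf 1\cdot x)$, since a known bias can be subtracted. Our own mechanism has zero bias under every profile. We write $V_i^0$ and $\tau_0$ for the values under truthful reporting, and call $\tau_0$ the *error* of the mechanism. Its *kurtosis* is the fourth central moment of $z-\mathbf 1\cdot x$ under truthful reporting, divided by $\tau_0^2$.

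### 3.3 Utility Functions and the Collector's Problem

Up to a constant, reporter $j$ has utility

$$U_j=-r_d\,\tau-\sum_i s_{ji}\,h(V_i), \tag{2}$$

where $r_d>0$ and $S=(s_{ji})\ge0$ is the social network. In Stage I the collector commits to a mechanism. In Stage II the reporters choose their variances.

**Definition 2.** For $\gamma>0$, a mechanism is *$\gamma$-oblivious* if truthful reporting is a Nash equilibrium for all $S$, $h$ and $r_d$ such that

$$s_{jj}\,|h'(V_j^0)|\ge\gamma\,r_d\quad\text{for every reporter } j. \tag{3}$$

Let $\mathrm{OPT}(\gamma,K)$ be the infimum of $\tau_0$ over $\gamma$-oblivious mechanisms with kurtosis at most $K$. The value $K=\infty$ imposes no constraint.

Condition (3) places no restriction on how much a reporter cares about others, and no upper bound on how much he cares about himself.

## 4 STAGE II: TRUTHFUL EQUILIBRIUM OF DATA REPORTERS

A *deviation* is a profile in which at most one reporter, denoted $j$, adds noise. The symbol $\Delta$ denotes the resulting change in a quantity from its truthful value.

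### 4.1 Effective Weights

Under any profile, define the *effective weight* of reporter $k$ as

$$P_k=1+\operatorname{Cov}(z-\mathbf 1\cdot x,(Lx)_k).$$

These weights sum to $n$. For a linear mechanism they are its coefficients.

**Lemma 1.** *Under every profile, $\tau\ge P^\top L^+P$. Under every deviation,*

$$\sum_i\Delta V_i=n\,\Delta\tau,\qquad L\,\Delta V=-2n\,\Delta P. \tag{4}$$

*Proof.* For a contrast $a$ we have $a\cdot x=(L^+a)\cdot Lx$. Hence $\operatorname{Cov}(z-\mathbf 1\cdot x,a\cdot x)=P^\top L^+a$. Cauchy–Schwarz with $a=P-\mathbf 1$ gives the inequality. Taking $a=\mathbf 1-n\delta_i$ gives

$$V_i=\tau-2n(L^+P)_i+n^2L^+_{ii},$$

which implies (4). ∎

### 4.2 Nash Equilibrium Analysis

**Proposition 1.** *A mechanism is $\gamma$-oblivious if and only if every deviation by every reporter $j$ satisfies*

$$\Delta V_i\le0\ \text{ for all } i,\qquad\text{and}\qquad\gamma\,\Delta V_j\le\Delta\tau. \tag{5}$$

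*Proof.* If (3) and (5) hold, convexity of $h$ gives

$$\Delta U_j\le-r_d\Delta\tau+\sum_is_{ji}|h'(V_i^0)|\,\Delta V_i\le r_d(\gamma\Delta V_j-\Delta\tau)\le0.$$

Conversely, if $\Delta V_i>0$, the deviation is profitable once $s_{ji}$ is large enough. For the second condition, take $h$ linear between $V_j^0$ and $V_j^0+\Delta V_j$, equality in (3), and $s_{ji}=0$ for $i\ne j$. ∎

By (4), the first condition in (5) forces $\Delta\tau\le0$. So an oblivious mechanism cannot punish a deviation through a loss of accuracy. It must act through privacy.

Individuals who do not report need no separate treatment. Integrating them out leaves a Gaussian correlation model on the reporters, and we take $L$ to be its Laplacian. Given the reporters' data, a non-reporter's value is a convex combination of them plus independent Gaussian noise. His $\Delta V$ is the same convex combination of theirs, so (5) covers him too.

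### 4.3 Structure of a Deviation

Define the *residuals* and the normalized weights

$$\eta_k(y)=\frac{(Ly)_k}{\sqrt{w_k}},\qquad\theta_{jk}=\frac{w_{jk}}{\sqrt{w_jw_k}}\quad(\theta_{jj}=0).$$

Under truthful reporting, the residuals are standard normal with correlations $-\theta_{jk}$. Their covariance matrix is the normalized Laplacian, which has norm at most 2. Every edge meets another edge, so

$$\theta_{jk}\le\theta:=\sqrt{b/(b+1)}<1,\qquad\sum_k\theta_{jk}^2\le1. \tag{6}$$

Fix a deviation by $j$, and put

$$u=w_j\sigma_j^2,\qquad\rho=(Lx)_j/w_j,\qquad x^\circ=x-\rho\,\delta_j,\qquad\eta=\eta_j(y).$$

The vector $x^\circ$ replaces $x_j$ by the weighted average of its neighbors. We regard it modulo common shifts. By (1), it is independent of $(\rho,v_j)$. Since $\eta=\sqrt{w_j}(\rho+v_j)$,

$$y=x^\circ+\frac{\eta}{\sqrt{w_j}}\delta_j,\qquad\eta\sim N(0,1+u),\qquad\mathbb E[\rho\mid\eta,x^\circ]=\frac{\eta}{\sqrt{w_j}\,(1+u)}. \tag{7}$$

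Thus the deviation changes the law of the reports only through the variance of $\eta$.

## 5 STAGE I: OPTIMAL MECHANISM OF THE DATA COLLECTOR

### 5.1 The Optimal Error

The collector must be able to do without any one report, and to do so without raising anyone's privacy. The next definition describes how.

**Definition 3.** A *plan* consists of a vector $p$ with $\mathbf 1\cdot p=n$ and vectors $\chi^1,\dots,\chi^n\ge0$ such that

$$(L\chi^k)_k=0\quad\text{and}\quad\chi^k_k\ge p_k/w_k\qquad\text{for all } k.$$

Its *cost* is

$$p^\top L^+p+\max_k\big(\chi^{k\top}L\chi^k+\mathbf 1\cdot\chi^k\big).$$

Let $\Gamma$ be the minimum cost, which is the value of a convex program. A plan has *slack* $\varepsilon\in[0,1]$ if, for each $k$, the vector $\chi^k-(p_k/w_k)\delta_k$ is at least $\varepsilon/w_{\max}$ at $k$ and at every neighbor of $k$.

Every plan has slack 0. The *standard plan* takes $p=\mathbf 1$, and $\chi^k$ equal to $2/w_k$ at $k$ and its neighbors and zero elsewhere. It has every slack $\varepsilon\le1$, and its cost is at most $4w_{\max}/w_{\min}+4$. In any plan some $p_k$ is at least 1, and then $b\,\mathbf 1\cdot\chi^k\ge\sum_iw_{ik}\chi^k_i=w_k\chi^k_k\ge1$. Therefore

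$$1/b\le\Gamma\le8w_{\max}/w_{\min}\le8bn. \tag{8}$$

**Theorem 1 (Arbitrary degrees).** *For every connected graph with edge weights in $[1,b]$ and every $\gamma\ge2$,*

$$\Gamma/6\le\mathrm{OPT}(\gamma,\infty)\le C\,\Gamma\log n.$$

**Theorem 2 (Nearly regular graphs).** *Suppose also that all weighted degrees lie in $[d,bd]$. Let $K\in[50,\infty]$ and $\ell=\log n+\sqrt{n/\log K}$. For every $\gamma\ge\min\{2,\,C\sqrt{(d+\ell)/n}\}$,*

$$\mathrm{OPT}(\gamma,K)=\Theta\left(1+\frac{\log n+\sqrt{n/\log K}}{d}\right).$$

The cap on kurtosis matters for interpretation. Our logarithmic rate uses noise that is very large with very small probability, and Theorem 2 shows that this is unavoidable on graphs of bounded degree. With $K=50$, the variance cannot be concentrated on such rare events, and the optimal error is $\Theta(1+\sqrt n/d)$.

### 5.2 The Mechanism

Fix a plan with cost $\Gamma_0\le8bn$ and slack $\varepsilon$, a threshold $\Lambda\ge2$ and a noise level $\nu$. Let $H(t)=t^3-3t$, and let $\bar t$ be $t$ clipped to $[-\sqrt\Lambda,\sqrt\Lambda]$. Define

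$$c_k=\frac{\varepsilon\sqrt{w_k}}{3\Lambda w_{\max}},\qquad\tilde c_k=c_k-\sum_lc_l\theta_{kl}^3=c_k\Big(1-\sum_l\frac{w_{kl}}{w_k}\theta_{kl}^2\Big)\in[0,c_k],$$

$$Q(y)=\sum_kc_kH(\eta_k(y)),\qquad\varphi_k(t)=\frac{p_k\bar t}{\sqrt{w_k}}+\tilde c_kH(\bar t).$$

> **Algorithm 1: Socially oblivious sum**
>
> 1. Compute the residuals of the reports. Let $k$ be the first index that maximizes $|\eta_k|$.
> 2. If $\eta_k^2\le\Lambda$, set $z_0=p\cdot y+Q(y)$.
> 3. Otherwise, set $z_0=p\cdot y-p_k\eta_k/\sqrt{w_k}+\varphi_k(\eta_k)+\chi^k\cdot Ly$.
> 4. Release $z_0$ plus centered Gaussian noise of variance
> $$N(y)=\nu\,(1-1/\Lambda)^{-(n-1)/2}\exp\Big(-\frac{y^\top Ly}{2(\Lambda-1)}\Big).$$

Clipping limits the noise that one reporter can inject. On its own it would reward him, by lowering his effective weight. The term $\chi^k\cdot Ly$ compensates by shifting weight among the other reporters, so that the output still reveals as much about him. The small cubic term deters perturbations that are too slight to be clipped. Finally, the collector withdraws some of her noise as the reports become less consistent, which offsets the noise that gets through. Given the plan, the running time is linear in the number of edges.

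**Proposition 2.** *There are constants $C_1\ge3$ and $C_2$ with the following property. Let $\Lambda\ge C_1\log n$ and $\nu=C_2B$, where*

$$B=\Gamma_0+\Lambda\max_k\frac{1+p_k^2}{w_k}+\frac{n\varepsilon^2}{\Lambda w_{\max}}.$$

*Then Algorithm 1 has error at most $2\nu$ and kurtosis at most $32e^{n/\Lambda^2}$. Every deviation with $\sigma_j^2>0$ strictly lowers every $V_i$. The mechanism is $\gamma$-oblivious whenever*

$$\frac1\gamma\le\frac12+\frac{n\varepsilon}{11\,\nu\,w_{\max}}.$$

The proof is in Section 8.1. Adding further independent noise changes none of the increments in (5). The collector can therefore meet any promised lower bound on the $V_i^0$ and remain $\gamma$-oblivious.

### 5.3 Lower Bounds

**Proposition 3.** *Suppose that no deviation increases any $V_i$. Then*

1. *$\tau_0\ge\Gamma/6$;*
2. *$\tau_0\ge c\,(\log n)/w_{\max}$;*
3. *if the kurtosis is at most $K$, then $\tau_0\ge\sqrt{n/(2\log K)}\,/\,w_{\max}$.*

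The proof is in Section 8.2. By the proof of Proposition 1, the hypothesis is necessary even if $h$ and $r_d$ are known and only $S$ is unknown.

*Proof of Theorems 1 and 2.* The lower bounds follow from Propositions 1 and 3 and from (8).

For the upper bound in Theorem 1, use an optimal plan with $\varepsilon=0$ and $\Lambda=C_1\log n$. Cauchy–Schwarz gives

$$|p_k-1|=|p^\top L^+L\delta_k|\le\sqrt{w_k\Gamma_0}. \tag{9}$$

Hence $(1+p_k^2)/w_k\le3+2\Gamma$, and (8) gives $B\le C\Gamma\log n$.

For Theorem 2, use the standard plan with $\Lambda=C_1\ell$ and $\varepsilon^2=\min\{1,(d+\ell)/n\}$. Then $B\le C(1+\ell/d)$, and the kurtosis is at most $32K^{1/9}\le K$. Every $\gamma\ge2$ is covered by Proposition 2. If $d+\ell\le n$, then $n\varepsilon/(\nu w_{\max})\ge c\sqrt{n/(d+\ell)}$, which covers the remaining values of $\gamma$. ∎

## 6 IMPACT OF THE CORRELATION NETWORK AND THE SOCIAL NETWORK

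### 6.1 Comparison with Independent Noise

The mechanism of [1] has error $\max\{0,\max_j\beta_j\}$, where $\beta_j$ solves

$$\sum_is_{ji}\,|h'(n^2L^+_{ii}+\beta_j)|=r_d.$$

On a fixed graph, this error is unbounded as the social weights grow. The error of Algorithm 1 does not depend on them.

The gap can also be large with moderate social weights. Take unit-weight expanders of bounded degree, so that $L^+_{ii}=O(1)$. Let $h(V)=n^2e^{-V/n^2}$, so that the marginal value of privacy is a fixed function of the estimation error $V/n^2$. Let $s_{jj}=1$, and let $r_d$ be a small constant. Then (3) holds for Algorithm 1 with $\gamma=2$, and

$$\beta_j=n^2\log\Big(\sum_is_{ji}e^{-L^+_{ii}}/r_d\Big)=\Omega(n^2).$$

| Mechanism | Uses $S$ | Error |
|---|---|---|
| Independent noise [1] | yes | $\Omega(n^2)$ |
| Algorithm 1, kurtosis at most 50 | no | $\Theta(\sqrt n)$ |
| Algorithm 1, no cap | no | $\Theta(\log n)$ |

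### 6.2 Strength and Shape of the Correlation

Multiplying every correlation weight by $\lambda$ divides $\mathrm{OPT}$ by $\lambda$. Thus uniformly stronger correlation helps our collector, whereas it hurts the collector of [1].

Hubs can be expensive. On the unit-weight star, $p^\top L^+p$ is the sum of $(p_i-1)^2$ over the leaves. A plan of cost below $(n-1)/4$ would have a leaf $k$ with $p_k\ge1/2$. Then $\chi^k$ is at least $1/2$ at the hub, and each leaf $i$ contributes

$$(\chi^k_{\rm hub}-\chi^k_i)^2+\chi^k_i\ge1/4$$

to the cost, a contradiction. Theorem 1 and the standard plan now give $\mathrm{OPT}(2,\infty)=\Theta(n)$ on the star. On the path, Theorem 2 gives $\Theta(\log n)$.

### 6.3 Limits of Obliviousness

**Theorem 3.**

1. *A $\gamma$-oblivious mechanism exists only if $\gamma>(1+w_{\min}/b)/n$.*
2. *For no $\gamma$ does a mechanism make truthful reporting a dominant strategy for all preferences satisfying (3).*
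3. *For no $\gamma$ is one mechanism $\gamma$-oblivious on all connected graphs on the $n$ reporters, with arbitrary positive edge weights.*

The proof is in Section 8.3. Part 3 shows that Algorithm 1 cannot avoid using information about the correlation.

## 7 CONCLUSION

In the game of [1], the need to know the social network comes from restricting the collector to independent noise. If she knows the correlation graph and the reporters satisfy (3), she can make truthful reporting an equilibrium for all social networks at once. For comparable edge weights, we determined the cost up to a constant on nearly regular graphs, and up to a logarithm for arbitrary degrees.

Some questions remain. We do not claim that the truthful equilibrium is unique, and we have not treated coalitions or data-dependent misreports. On nearly regular graphs, there is also a gap between the necessary value of $\gamma$, of order $d/n$, and the value in Theorem 2.

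## 8 APPENDIX

### 8.1 Proof of Proposition 2

The map $y\mapsto z_0$ is odd and has polynomial growth, and $z_0-\mathbf 1\cdot y$ depends only on differences. So Algorithm 1 is a mechanism, and the errors below have mean zero.

Fix a deviation by $j$ and use the notation of Section 4.3. Put $g=\min\{1,u/\Lambda\}$. We bound every increment by a multiple of $g$, which treats small and large deviations together.

**Step 1: Scalar estimates.** Define

$$q=\Pr(\eta^2>\Lambda),\qquad m=\Lambda^{-1}\mathbb E\big[(\eta^2-1)1_{\eta^2\le\Lambda}\big],\qquad\mu=\mathbb E\min\{\eta^2,\Lambda\}.$$

With $t=\sqrt{\Lambda/(1+u)}$, we have $dq/du=t^3e^{-t^2/2}/(\sqrt{2\pi}\Lambda)\in[0,1/\Lambda]$.

Write $\eta=\sqrt{1+u}\,Z$ with $Z$ standard normal. Then $\Delta\mu\le\Lambda g$. On $|Z|\le1$, the variable $\min\{\eta^2,\Lambda\}$ increases by at least $Z^2\Lambda g/2$, and elsewhere it does not decrease. Since $\mathbb E[Z^21_{|Z|\le1}]>2/11$ and $\Lambda(q+m)=\mu-1+q$, we obtain

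$$0\le\Delta q\le g,\qquad g/11\le\Delta(q+m)\le2g. \tag{10}$$

The derivative in $u$ of the density of $\eta$ has $L^1$ norm at most 1. Hence, for bounded $F$,

$$|\Delta\,\mathbb EF(\eta)|\le2\min\{1,u\}\sup|F|\le2\Lambda g\sup|F|. \tag{11}$$

**Step 2: The output when only $j$ can be suspected.** For $k\ne j$, we have $\eta_k=\xi_k-\theta_{jk}\eta$. Here $\xi_k=\eta_k(x^\circ)$ is $N(0,1-\theta_{jk}^2)$ and independent of $\eta$. Therefore

$$\mathbb E[H(\eta_k)\mid\eta]=-\theta_{jk}^3H(\eta),\qquad\mathbb E[H'(\eta_k)\mid\eta]=3\theta_{jk}^2(\eta^2-1).$$

So $Q^\circ=Q-\tilde c_jH(\eta)$ has conditional mean zero given $\eta$. Because $(L\chi^j)_j=0$, the variable $\zeta=\chi^j\cdot Ly$ equals both $\chi^j\cdot Lx$ and $\chi^j\cdot Lx^\circ$. Define

$$A=\varphi_j(\eta)+1_{\eta^2\le\Lambda}\,Q^\circ+1_{\eta^2>\Lambda}\,\zeta,\qquad\tilde z=p\cdot x^\circ+A.$$

This is what $z_0$ would be if line 1 always chose $k=j$. Put $D=\tilde z-p\cdot x=A-p_j\rho$.

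We compute the covariance of $D$ with $a\cdot x=a\cdot x^\circ+a_j\rho$ for a contrast $a$. By (7) and Gaussian integration by parts in $\eta$,

$$\mathbb E[A\rho]=\frac{\mathbb E\varphi_j'(\eta)}{\sqrt{w_j}}=\frac{p_j(1-q)}{w_j}+\frac{\varepsilon m}{w_{\max}}\Big(1-\sum_k\frac{w_{jk}}{w_j}\theta_{jk}^2\Big). \tag{12}$$

By (1), $\operatorname{Cov}(\xi_k,a\cdot x^\circ)=(a_k+a_jw_{jk}/w_j)/\sqrt{w_k}$. Integration by parts in $x^\circ$ then gives

$$\mathbb E[A\,(a\cdot x^\circ)]=q\,\chi^j\cdot a+\frac{\varepsilon m}{w_{\max}}\sum_k\theta_{jk}^2\Big(a_k+\frac{w_{jk}}{w_j}a_j\Big).$$

Combining these with $\mathbb E[\rho\,(a\cdot x)]=a_j/w_j$, we find

$$\mathbb E[D\,(a\cdot x)]=\psi\cdot a,\qquad\psi=q\,\omega'+(q+m)\,\omega, \tag{13}$$

where

$$\omega=\frac{\varepsilon}{w_{\max}}\Big(\delta_j+\sum_k\theta_{jk}^2\delta_k\Big),\qquad\omega'=\chi^j-\frac{p_j}{w_j}\delta_j-\omega.$$

Both vectors are nonnegative, the second by the slack condition. Neither depends on $u$. By (6) and the definition of $B$, we have $\mathbf 1\cdot(\omega+\omega')\le B$, and both $\omega^\top L\omega$ and $\omega'^\top L\omega'$ are at most $CB$. Now (10) and Cauchy–Schwarz give

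$$\Delta\psi\ge0,\qquad\Delta\psi_j\ge\frac{\varepsilon g}{11w_{\max}},\qquad\mathbf 1\cdot\Delta\psi\le2Bg,\qquad|\Delta\psi\cdot(p-\mathbf 1)|\le CBg. \tag{14}$$

**Step 3: The variances for $\tilde z$.** We have

$$\mathbb ED^2=\mathbb E\varphi_j(\eta)^2+\mathbb E\big[1_{\eta^2\le\Lambda}\operatorname{Var}(Q\mid\eta)\big]+q\,\chi^{j\top}L\chi^j-2p_j\mathbb E[A\rho]+p_j^2/w_j.$$

Each term changes by at most $CBg$ in absolute value:

- The function $\varphi_j(t)^2$ is Lipschitz in $\min\{t^2,\Lambda\}$, with constant $C(1+p_j^2)/w_j$. Also $\Delta\mu\le\Lambda g$.
- The covariance matrix of $(\xi_k)$ has norm at most 2. For $\eta^2\le\Lambda$, the Gaussian Poincaré inequality and (6) give
$$\operatorname{Var}(Q\mid\eta)\le2\sum_{k\ne j}c_k^2\,\mathbb E[H'(\eta_k)^2\mid\eta]\le\frac{C\varepsilon^2(n+\Lambda^2)}{\Lambda^2w_{\max}}\le\frac{CB}{\Lambda}.$$
Now apply (11).
- The third and fourth terms are covered by (10) and (12). The last is constant.

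Let $\tilde\tau$ and $\tilde V_i$ be the values of $\tau$ and $V_i$ for the output $\tilde z$. By (13), up to terms that do not depend on $u$,

$$\tilde\tau=\mathbb ED^2+2\psi\cdot(p-\mathbf 1),\qquad\tilde V_i=\tilde\tau+2\,\mathbf 1\cdot\psi-2n\psi_i.$$

With (14), this gives

$$|\Delta\tilde\tau|\le CBg,\qquad\Delta\tilde V_i\le\Delta\tilde\tau+4Bg-2n\Delta\psi_i. \tag{15}$$

**Step 4: Suspecting the wrong reporter.** Let $A'=z_0-p\cdot x^\circ$ and $\Xi=\max_{k\ne j}|\xi_k|$. If $\Xi<(1-\theta)\max\{\sqrt\Lambda,|\eta|\}$, then $|\eta_k|<\max\{\sqrt\Lambda,|\eta|\}$ for all $k\ne j$, and so $A'=A$.

Otherwise, $\sqrt\Lambda$ and all the $|\eta_k|$ are at most $C\Xi$. We have $|p_k|/\sqrt{w_k}\le C\sqrt n$ by (9), and $|\chi^k\cdot Ly|\le\Gamma_0\sqrt{w_{\max}}\max_l|\eta_l|$. Hence, whenever $A'\ne A$, each of $|A|$, $|A'|$, $|\eta A|$ and $|\eta A'|$ is at most

$$G=Cn^2\,\Xi^4\,1_{\Xi\ge(1-\theta)\sqrt\Lambda}.$$

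The variable $G$ is independent of $\eta$. A union bound gives $\mathbb EG^2\le Cn^5e^{-c\Lambda}$.

Each of $z_0-\mathbf 1\cdot x$ and $z_0-nx_i$ has the form $A'+a\cdot x^\circ-\lambda\rho$. Here $0\le\lambda\le n$, and $a$ is $p-\mathbf 1$ or $p-n\delta_i$. Edge weights are at least 1, so $\operatorname{Var}(x_i-x_k)$, which is an effective resistance, is at most $n$. Thus $\operatorname{Var}(a\cdot x^\circ)\le\operatorname{Var}(a\cdot x)\le Cn^3$.

By (7), replacing $A$ by $A'$ changes the second moment of such a variable by $\mathbb EF_1(\eta)+\mathbb EF_2(\eta)/(1+u)$, where

$$F_1(t)=\mathbb E[(A'-A)(A'+A+2a\cdot x^\circ)\mid\eta=t],\qquad F_2(t)=-\frac{2\lambda t}{\sqrt{w_j}}\,\mathbb E[A'-A\mid\eta=t].$$

These functions do not depend on $u$, and both are bounded by $Cn^5e^{-c\Lambda}$. By (11), the increment of this correction is at most $Cn^5\Lambda e^{-c\Lambda}g$ in absolute value. For large $C_1$, this is at most $g\le bBg$. So (15) holds for $z_0$ as well, with larger constants multiplying $Bg$.

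**Step 5: The collector's noise.** Line 4 adds $\mathbb EN(y)$ to $\tau$ and to every $V_i$. Under truthful reporting, $y^\top Ly$ is chi-squared with $n-1$ degrees of freedom. Under a deviation, $y^\top Ly=x^{\circ\top}Lx^\circ+\eta^2$. Hence

$$\mathbb EN(y)=\nu(1+u/\Lambda)^{-1/2},\qquad-\nu g\le\Delta\,\mathbb EN(y)\le-\nu g/4.$$

For large $C_2$, this term dominates those of order $Bg$, and we get

$$-2\nu g\le\Delta\tau\le-\nu g/5,\qquad\Delta V_i\le\Delta\tau/2-2n\Delta\psi_i.$$

By (14), every $\Delta V_i$ is negative when $u>0$. Since $g\ge|\Delta\tau|/(2\nu)$, we also have

$$\Delta V_j\le\Big(\frac12+\frac{n\varepsilon}{11\,\nu\,w_{\max}}\Big)\Delta\tau.$$

This proves (5) for the stated values of $\gamma$.

**Step 6: Error and kurtosis.** Under truthful reporting, $z_0-\mathbf 1\cdot x$ equals $(p-\mathbf 1)\cdot x+Q$ plus a remainder. The remainder vanishes unless $\max_k\eta_k^2>\Lambda$, and it is bounded by $Cn^2\max_k|\eta_k|^3$. Its fourth moment is therefore at most 1 for large $C_1$.

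The main part has variance at most $CB$, by the Poincaré inequality. It is a Gaussian polynomial of degree three, so its $L^4$ norm is at most $3^{3/2}$ times its $L^2$ norm by hypercontractivity. Thus $\mathbb E(z_0-\mathbf 1\cdot x)^4\le\nu^2$ for large $C_2$, and $\nu\le\tau_0\le2\nu$. Finally,

$$\mathbb EN(x)^2=\nu^2(1-\Lambda^{-2})^{-(n-1)/2}\le\nu^2e^{n/\Lambda^2}.$$

The fourth moment of the error is at most $8(\nu^2+3\,\mathbb EN(x)^2)\le32\nu^2e^{n/\Lambda^2}$. ∎

### 8.2 Proof of Proposition 3

By (4), $\tau\le\tau_0$ under every deviation.

**Part 1.** Let $p$ be the vector of effective weights under truthful reporting. Lemma 1 gives $p^\top L^+p\le\tau_0$. For a deviation by $j$, put $\psi=-\Delta V/(2n)\ge0$. By Lemma 1,

$$L\psi=P-p,\qquad\mathbf 1\cdot\psi=-\Delta\tau/2\le\tau_0/2,\qquad\psi^\top L\psi=(P-p)^\top L^+(P-p)\le4\tau_0.$$

Take any $i\ne j$. By (1), $P_j=\operatorname{Cov}(z-nx_i,w_j\rho)$. The variable $z-nx_i=z-ny_i$ depends only on $\eta$, $x^\circ$ and the collector's randomness. So (7) gives

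$$|P_j|\le\sqrt{w_jV_i^0/(1+u)}.$$

Let $u\to\infty$ along a sequence on which $\psi$ converges. The limit satisfies the same bounds, and

$$(L\psi)_j=-p_j. \tag{16}$$

Put $\chi^j=\psi+(p_j/w_j)\delta_j$. Then $(L\chi^j)_j=0$ and $\chi^j_j\ge p_j/w_j$. In other words, $\chi^j$ replaces $\psi_j$ by the weighted average of its neighbors. It follows that

$$\chi^j\ge0,\qquad\chi^{j\top}L\chi^j\le\psi^\top L\psi\le4\tau_0,\qquad\mathbf 1\cdot\chi^j\le2\,\mathbf 1\cdot\psi\le\tau_0.$$

Doing this for each $j$ produces a plan of cost at most $6\tau_0$.

**Part 2.** By Part 1 and (8), we may assume $\log n\ge4$. Let $\Pr_j$ be the law under the deviation by $j$ with $u=(\log n)/4$, and let $\Pr_0$ be the truthful law.

Let $F(y)$ be the odd part of $\mathbb E[e\mid y]$. Under $\Pr_j$, the error is $e+v_j$. Conditioning on $(x,v_j)$ and then taking the odd part cannot increase its variance. Hence $\mathbb E_j(F+v_j)^2\le\tau_0$, and likewise $\mathbb E_0F^2\le\tau_0$.

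Put $t=\sqrt{u/w_{\max}}/10$. Then $\Pr_j(|v_j|>2t)\ge3/4$. By Markov's inequality, $\Pr_j(\eta_j^2>\log n)\le1/2$ and $\Pr_j(|F+v_j|>t)\le\tau_0/t^2$. So

$$\Pr\nolimits_j\big(|F|>t,\ \eta_j^2\le\log n\big)\ge1/4-\tau_0/t^2. \tag{17}$$

By (7), the likelihood ratio of the report differences under $\Pr_j$ and $\Pr_0$ is $R_u(\eta_j)$, where

$$R_u(\eta)=(1+u)^{-1/2}\exp\Big(\frac{u\eta^2}{2(1+u)}\Big).$$

Let $\bar R(\eta)=R_u(\eta)1_{\eta^2\le\log n}$, so that $\bar R\le\sqrt n$. This function is even. Its Hermite expansion therefore gives, under $\Pr_0$ and for $j\ne k$,

$$\operatorname{Cov}(\bar R(\eta_j),\bar R(\eta_k))\le\theta_{jk}^2\operatorname{Var}\bar R(\eta_j)\le n\theta_{jk}^2.$$

By (6), the average $n^{-1}\sum_j\bar R(\eta_j)$ has variance at most 2. Its mean is at most 1. Averaging (17) over $j$ and applying Cauchy–Schwarz gives

$$1/4-\tau_0/t^2\le\sqrt{3\Pr\nolimits_0(|F|>t)}\le\sqrt{3\tau_0/t^2}.$$

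This forces $\tau_0\ge t^2/100$.

**Part 3.** Subtract a constant so that $e$ has mean zero under truthful reporting. Under a deviation by $j$, the conditional mean of $v_j$ given the report differences is $\sigma_j^2(Ly)_j/(1+u)$. Thus

$$\tau=\mathbb Ee^2-(\mathbb Ee)^2+\frac{2\sigma_j^2}{1+u}\,\mathbb E[e\,(Ly)_j]+\sigma_j^2.$$

Differentiate in $\sigma_j^2$ at zero. Dominated convergence applies, because $|\partial_uR_u|\le CR_1$ for $u\le1/2$ and $\mathbb Ee^2$ is finite at $u=1$. Since $\tau\le\tau_0$,

$$\tfrac12\,\mathbb E_0\big[e^2((Lx)_j^2-w_j)\big]+2\,\mathbb E_0[e\,(Lx)_j]+1\le0.$$

Sum over $j$. The middle terms cancel, because $\mathbf 1\cdot Lx=0$. With $Y=\operatorname{tr}L-|Lx|^2$, we get $\mathbb E_0[e^2Y]\ge2n$.

Diagonalizing $L$ shows that $\log\mathbb E_0\exp(\lambda Y)\le\lambda^2\operatorname{tr}L^2$ for $\lambda\ge0$. Let $\mathbb E_*$ denote expectation under the density $e^2/\tau_0$ with respect to $\Pr_0$. Two applications of Jensen's inequality give

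$$\frac{2n\lambda}{\tau_0}\le\lambda\,\mathbb E_*Y\le\mathbb E_*\log\frac{e^2}{\tau_0}+\log\mathbb E_0\exp(\lambda Y)\le\log K+\lambda^2\operatorname{tr}L^2.$$

Take $\lambda=n/(\tau_0\operatorname{tr}L^2)$, and use $\operatorname{tr}L^2\le2nw_{\max}^2$. ∎

### 8.3 Proof of Theorem 3

**Part 1.** Choose $j$ whose truthful effective weight satisfies $p_j\ge1$, and take the limit vector $\psi$ of (16). The second condition in (5) gives $\gamma n\psi_j\ge\mathbf 1\cdot\psi$. By (16),

$$\mathbf 1\cdot\psi\ge\psi_j+\frac1b\sum_iw_{ij}\psi_i=\psi_j+\frac{w_j\psi_j+p_j}{b}.$$

Hence $\psi_j>0$ and $\gamma n>1+w_j/b$.

**Part 2.** Letting $s_{ji}\to\infty$ shows that, under dominance, resetting one reporter's variance to zero never lowers $V_i$. So $V_i\le V_i^0$ under every profile. Now give every reporter variance $R$. Then $\mathbf 1\cdot v$ is independent of the differences of $v$, and hence of $z-nx_i-\mathbf 1\cdot v$. This gives $V_i\ge nR$, a contradiction for large $R$.

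**Part 3.** Independent Gaussian data with variances $t_1,\dots,t_n$, taken modulo a common shift, follow the Gaussian correlation model with weights

$$w_{kl}=\Big(t_kt_l\sum_it_i^{-1}\Big)^{-1}.$$

Let $V_i^0(t)$ be the truthful value of $V_i$ in this model. A deviation by $j\ne i$ changes it to $V_i^0(t+\sigma_j^2\delta_j)$. If one mechanism is oblivious on all these graphs, then $V_i^0(t)$ is nonincreasing in each $t_j$ with $j\ne i$.

For $i=1,2$, let $\Pi_i$ be the law with $t_i=1$ and all other variances equal to $R\ge1$. The variance of $z-ny_i$ under $\Pi_i$ is at most $V_i^0(\mathbf 1)$, whatever the value of $R$.

The variances of any contrast under $\Pi_1$ and $\Pi_2$ differ by a factor of at most $n$. In coordinates where $\Pi_1$ is standard normal, the density ratio $d\Pi_2/d\Pi_1$ is therefore bounded below on the ball of radius $2\sqrt n$, uniformly in $R$. That ball has $\Pi_1$-probability at least $3/4$. So there is $\kappa>0$, depending only on $n$, such that $\Pi_1(E)\ge1/2$ implies $\Pi_2(E)\ge\kappa$. This also holds for events that involve the collector's randomness.

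By Chebyshev's inequality, there are intervals $I_1$ and $I_2$, of lengths bounded uniformly in $R$, such that

$$\Pi_1(z-ny_1\in I_1)\ge1/2,\qquad\Pi_2(z-ny_2\in I_2)\ge1-\kappa/2.$$

Then $\Pi_2\big(n(y_2-y_1)\in I_1-I_2\big)\ge\kappa/2$. But $y_2-y_1$ is Gaussian with variance $R+1$, so this probability tends to zero as $R\to\infty$. ∎
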